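# The Robust Lasso under Correlated Design: Optimal Average Case Bounds for Arbitrary Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse linear regression with corrupted responses and a fixed design whose columns may have correlations of order $1/\log p$. Minsker and Shen asked whether the robust Lasso has optimal average case guarantees in this setting when the magnitudes of the coefficients and outliers are unrestricted. We prove that it does for Gaussian noise, and more generally for symmetric noise with a Gaussian component. The estimator has no false positives, and its prediction risk is $O(\sigma^2 s\log(np)/n)$, with no term depending on the number of outliers. After a simple symmetrization of the data, the same rate holds for any i.i.d. sub-Gaussian noise. For the unmodified estimator and skewed noise, we show that the answer is negative, and we prove an upper bound that our counterexample attains up to logarithmic factors.

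*Keywords:* Lasso, coherence, outliers, oracle inequality, concentration of measure

## 1. Introduction

Consider the regression model $Y=X\beta_*+\sqrt n\,\theta_*+\xi$. The design $X\in\mathbb R^{n\times p}$ is fixed and has columns of length $\sqrt n$. The signal $\beta_*$ has at most $s$ non-zero entries, the vector of outliers $\theta_*$ has at most $o$, and $\xi$ is sub-Gaussian noise of level $\sigma$. The robust Lasso is

$$(\hat\beta,\hat\theta)\in\arg\min_{\beta,\theta}\ \frac1{2n}\|Y-X\beta-\sqrt n\,\theta\|^2+\lambda\|\beta\|_1+\tau\|\theta\|_1, \tag{1}$$

and its prediction risk is $\mathcal R(\hat\beta)=\frac1n\|X(\hat\beta-\beta_*)\|^2$. Eliminating $\theta$ shows that $\hat\beta$ minimizes

$$\sum_{i=1}^n\rho_\tau\Big(\frac{Y_i-X^i\beta}{\sqrt n}\Big)+\lambda\|\beta\|_1, \tag{2}$$

where $\rho_\tau(u)$ is Huber's loss, equal to $u^2/2$ for $|u|\le\tau$ and to $\tau|u|-\tau^2/2$ otherwise.

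For Gaussian and sub-Gaussian designs, estimators of this kind attain the rate $\sigma^2(s/n+(o/n)^2)$ up to logarithmic factors [7, 15]. For symmetric errors, d'Orsi et al. [9] obtained the optimal rate on fixed designs that satisfy restricted eigenvalue and well-spreadness conditions. Such conditions are hard to check.

Candès and Plan [3] showed that, on clean data, coherence of order $1/\log p$ suffices for most supports and sign patterns. Average case results for noiseless measurements appear in [5, 17, 19], the last two of which treat corruptions. Arbitrary designs are handled in [4], by a different algorithm and without outliers.

The work closest to ours is that of Minsker and Shen [16], who brought the framework of [3] to problem (1) with $\tau=\lambda$. With $\kappa=\max_{i,j}|X_{ij}|/\sqrt n$, their Theorem 2.2 states that

$$\mathcal R(\hat\beta)\le C\sigma^2\frac{s\log p}{n}+C\sigma^2\Big(\kappa\frac{(s+o)^2\log p}{n}\wedge\frac{o\log p}{n}\Big). \tag{3}$$

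They remove the second term when all non-zero coefficients and outliers are large compared with the noise, and they ask whether optimal guarantees hold without such a restriction [16, Remark 2.6]. The **purpose of this paper** is *to answer that question and to show how the answer depends on the noise.*

Our main proof follows the primal-dual witness method of Wainwright [23]. Without a lower bound on the magnitudes, the subgradient on the support is a nonlinear function of all the data, and bounding it in the worst case requires the sparsity to be at most of the order of the inverse coherence [1]. The new step is to prove that this subgradient is a sub-Gaussian vector, whatever the magnitudes are.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf e_k$ for the coordinate vectors. Subscripts select columns of a matrix and superscripts select rows. Throughout, $n,p\ge2$ and

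$$A=X/\sqrt n,\qquad L=\log(np),\qquad \varepsilon=o/n,\qquad \alpha=1-\varepsilon .$$

The function $\psi_\tau=\rho_\tau'$ clips its argument to $[-\tau,\tau]$, and $\mathcal H(v)=\sum_i\rho_\tau(v_i)$. The letters $C,c$ denote positive absolute constants that may change from line to line. *With high probability* means with probability at least $1-C(np)^{-2}$.

## 2. Main results

The design enters our results through one computable quantity.

**Definition 2.1.** Let $\mu=\max_{j\ne k}|\langle A_j,A_k\rangle|$ and $\kappa=\max_{i,j}|A_{ij}|$, and set

$$\nu=\sqrt{s/p}\,\|A\|+(\mu+\kappa)\sqrt L .$$

**Definition 2.2.** A random vector is **sign-invariant** if changing the sign of any one coordinate preserves its law. Equivalently, given the magnitudes of its coordinates, their signs can be taken independent and uniform.

**Assumption 2.1.** The vectors $\beta_*$ and $\theta_*$ vanish outside independent, uniformly distributed sets $\mathcal S\subseteq[p]$ and $\mathcal O\subset[n]$, of sizes $s\ge1$ and $o<n$. The noise is independent of $(\mathcal S,\mathcal O)$, has independent coordinates, and satisfies $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $t$ and $i$.

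**Assumption 2.2.** The noise is independent of $(\mathcal S,\mathcal O,\beta_*,\theta_*)$. Given $(\mathcal S,\mathcal O)$, the vector $(\beta_*,\theta_*)$ is sign-invariant.

Together these assumptions describe the generic sparse model of [3, 16], with arbitrary magnitudes that may depend on the supports. For $n\le p$, the design conditions of [16, Assumptions 2.1 and 2.3] are, up to the values of the constants, equivalent to

$$\nu+\sqrt\varepsilon\le c/\sqrt L. \tag{4}$$

This allows $s$ and $o$ of order $n/L$. It also allows linearly dependent sets of $O(L)$ columns, so the restricted eigenvalue condition may fail.

### 2.1. Optimal bounds for arbitrary magnitudes

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $\xi=\sigma_0g+\xi'$, where $g$ is standard normal in $\mathbb R^n$, and $\xi'$ is independent of $g$ and has independent symmetric coordinates. Let $\tau=\lambda$ satisfy*

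$$4\sigma\sqrt{\frac{2L}n}\le\lambda\le\frac{c\,\sigma_0}{\sqrt n\,(\nu+\sqrt\varepsilon)} \tag{5}$$

*for a sufficiently small absolute constant $c$. Then, with high probability, problem (1) has a unique solution,*

$$\operatorname{supp}\hat\beta\subseteq\mathcal S,\qquad \operatorname{supp}\hat\theta\subseteq\mathcal O,\qquad \|\hat\beta-\beta_*\|_\infty\vee\|\hat\theta-\theta_*\|_\infty\le2\lambda,$$

*and*

$$\frac1{32}\sum_{j=1}^p(\beta_{*j}^2\wedge\lambda^2)\le\mathcal R(\hat\beta)\le4\sum_{j=1}^p(\beta_{*j}^2\wedge\lambda^2). \tag{6}$$

For Gaussian noise and the value $\lambda=4\sigma\sqrt{2L/n}$ used in [16], condition (5) reduces to (4), and the theorem gives

$$\mathcal R(\hat\beta)\le128\,\sigma^2\,\frac{s\log(np)}n .$$

This is the rate of [3] for uncontaminated data. By comparison, the right side of (3) does not tend to zero when $o$ is of order $n/L$. Moreover, (6) determines the risk up to a constant factor for every profile of magnitudes, and its upper bound is an oracle inequality of Donoho–Johnstone type [8].

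Noise of any other shape can be reduced to this case. Split the rows uniformly at random into $m=\lfloor n/2\rfloor$ ordered pairs. Subtract the two observations in each pair, a standard device (see, e.g., [18]), and add independent $N(0,\sigma^2)$ variables to the $m$ new responses. Rescale the new columns to length $\sqrt m$, solve (1) with $\tau=\lambda=4\sigma\sqrt{6L/m}$, and undo the rescaling. Denote the result by $\tilde\beta$.

**Corollary 2.2.** *Let Assumptions 2.1 and 2.2 hold, with identically distributed $\xi_i$. Suppose that the columns of $X$ are centered, that (4) holds with $c$ small enough, and that $n\ge CL^3$ with $C$ large enough. Then, with high probability, $\operatorname{supp}\tilde\beta\subseteq\mathcal S$ and*

$$\mathcal R(\tilde\beta)\le C\sum_{j=1}^p\Big(\beta_{*j}^2\wedge\frac{\sigma^2L}n\Big)\le C\sigma^2\frac{sL}n .$$

### 2.2. General noise and dense contamination

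We return to the unmodified estimator. The next result needs no Gaussian component and places no condition on the signs of $\beta_*$. Write $\eta=\theta_*+\xi/\sqrt n$ for the total error.

**Theorem 2.3.** *Let Assumption 2.1 hold, together with one of the following conditions.*

*(a) Given $(\mathcal S,\mathcal O)$, the vector $\eta_{\mathcal O}$ is sign-invariant and independent of $\xi_{\mathcal O^c}$. In this case put $\bar s=s$.*

*(b) The values of the outliers are arbitrary, and $\varepsilon\le1/20$. In this case put $\bar s=s+(\tau/\lambda)^2o^2/n$.*

*Let $\tau\ge4\sigma/\sqrt n$ if the $\xi_i$ are symmetric, and $\tau\ge4\sigma\sqrt{L/n}$ otherwise. There are absolute constants $C_0,c_0>0$ such that, if*

$$\lambda\ge\tau\vee C_0\sqrt L\Big(\frac\sigma{\sqrt n}+\tau\sqrt\varepsilon\Big),\qquad \nu\sqrt L\le c_0\frac{\alpha\tau}\lambda, \tag{7}$$

*then, with high probability, every solution of (1) satisfies*

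$$\|\hat\beta-\beta_*\|_1\le\frac{C\bar s\lambda}\alpha,\qquad \mathcal H\big(A(\hat\beta-\beta_*)\big)\le\frac{C\bar s\lambda^2}{\alpha^2},\qquad \mathcal R(\hat\beta)\le\frac{C\bar s\lambda^2}{\alpha^2}\Big(1+\frac{\kappa\bar s\lambda}{\alpha\tau}\Big).$$

The model of [16], where the noise in the contaminated rows is absorbed into generic outliers, falls under (a). Under (4), with $\tau=\lambda$ a large constant multiple of $\sigma\sqrt{L/n}$, we get

$$\mathcal R(\hat\beta)\le C\sigma^2\frac{sL}n\,(1+\kappa s). \tag{8}$$

Thus $o$ can be deleted from the first entry of the minimum in (3). Case (b) gives (8) with $s+o^2/n$ in place of $s$, without any random signs.

For symmetric noise one may instead take $\tau=4\sigma/\sqrt n$ and $\lambda\asymp\sigma\sqrt{L/n}$. Then (7) only requires $\nu\le c\alpha/L$, so in case (a) the fraction of outliers may tend to one. The Huber prediction error is $O(\sigma^2sL/(\alpha^2n))$. This is the rate that [9] obtain for the squared error under their restricted eigenvalue and spreadness conditions.

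Our last result shows that the factor $1+\kappa s$ in (8) cannot be dropped.

**Theorem 2.4.** *Fix $\Lambda>0$ and let $\tau=\lambda=\Lambda\sqrt{L/n}$. There is a sequence of problems satisfying Assumptions 2.1 and 2.2, with*

$$n=p\to\infty,\qquad o=0,\qquad s=\lfloor p/L^2\rfloor,\qquad \nu=O(1/L),$$

*centered columns, and i.i.d. noise from a fixed two-point law of mean $0$ and variance $1$, for which the following holds. With probability tending to one, every solution of (1) satisfies $\mathcal R(\hat\beta)\ge n/L^{49}$.*

In this example the right side of (8) is $O(n)$, so (8) is attained up to logarithmic factors. The right side of (3), on the other hand, is $O(1/L)$. Hence the second entry of the minimum in (3) does not hold for general sub-Gaussian noise; the argument in [16, Section E.5] addresses only the first entry. There is no conflict with [3], because $X(\hat\beta-\beta_*)$ and $\sqrt n\,\hat\theta$ are both large and nearly cancel.

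**Remark 2.5.** Theorem 2.4 shows that the noise hypothesis of Theorem 2.1 cannot simply be omitted. We do not know whether symmetry alone suffices for the unmodified estimator. We also do not know whether, for Gaussian noise and a constant fraction of outliers, the term containing $\kappa$ in Theorem 2.3 can be removed.

# Supplementary Material

## A. Sampling without replacement

In this section $J$ is a uniformly distributed $k$-element subset of $[N]$. The first lemma is a form of the matrix Chernoff bound [21, Theorem 2.2].

**Lemma A.1.** *Let $Z_1,\dots,Z_N$ be positive semidefinite $d\times d$ matrices of norm at most $b$. For every $t\ge e^2\frac kN\|\sum_{i\le N}Z_i\|$,*

$$\mathbb P\Big(\Big\|\sum_{i\in J}Z_i\Big\|\ge t\Big)\le de^{-t/b}.$$

**Lemma A.2.** *Let $(\phi_i,u_i)$ be finitely many independent pairs, each consisting of a $1$-Lipschitz function with $\phi_i(0)=0$ and a bounded vector in $\mathbb R^d$. Put*

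$$D=\sup_{\|z\|_1\le R}\Big|\sum_i\big(\phi_i(\langle u_i,z\rangle)-\mathbb E\phi_i(\langle u_i,z\rangle)\big)\Big|.$$

*Then, for every $x>0$, $\ \mathbb Ee^{xD/(4R)}\le2\sum_{l\le d}\prod_i\mathbb E\cosh(xu_{il})$.*

*Proof.* Let $\chi_i$ be independent uniform signs. Symmetrization and the contraction principle [14, Lemma 6.3 and Theorem 4.12] each cost a factor $2$ in the exponent. They bound the left side by $\mathbb E\exp(x\|\sum_i\chi_iu_i\|_\infty)$. Now replace the maximum over the $2d$ signed coordinates by a sum. □

**Lemma A.3.** *Let $U\in\mathbb R^{N\times d}$, $d\le np$, have columns of length at most $a$ and entries of magnitude at most $b$. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and fix $R>0$. With high probability,*

$$\sup_{\|z\|_1\le R}\Big|\sum_{i\in J}\phi(U^iz)-\frac kN\sum_{i\le N}\phi(U^iz)\Big|\le CR\big(a\sqrt{kL/N}+bL\big).$$

*Proof.* Call the left side $D$. The expectation of a convex function of a sum of sampled vectors does not decrease when we sample with replacement instead ([11, Theorem 4]; see [10] for the vector-valued form). Apply this to the functions $z\mapsto\phi(U^iz)$. Lemma A.2 and the inequality $\cosh t\le1+t^2$ for $|t|\le1$ then give

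$$\mathbb Ee^{xD/(4R)}\le2d\exp(x^2a^2k/N),\qquad 0<x\le1/b.$$

Take $x=b^{-1}\wedge a^{-1}\sqrt{LN/k}$ and apply Markov's inequality. □

## B. Norms of random submatrices

**Lemma B.1.** *If $\nu\le c/\sqrt L$ with $c$ small enough, then with high probability*

$$\|A_{\mathcal S}^\top A_{\mathcal S}-I\|\le\tfrac14, \tag{9}$$

$$\max_j\|A_{\mathcal S\setminus\{j\}}^\top A_j\|\vee\max_i\|A^i_{\mathcal S}\|\le C\nu,\qquad \max_j\|A_j^{\mathcal O}\|\le C(\sqrt\varepsilon+\nu), \tag{10}$$

$$\|A_{\mathcal S}^{\mathcal O}\|\le C(\sqrt\varepsilon+\nu\sqrt L). \tag{11}$$

*Proof.* The matrix $H=A^\top A-I$ has norm at most $\|A\|^2$, entries bounded by $\mu$, and columns of length at most $\|A\|$. Hence [20, Corollary 4], with uniform weights, gives

$$\mathbb P\big(\|A_{\mathcal S}^\top A_{\mathcal S}-I\|\ge r\big)\le216\,p\exp\Big(-\min\Big\{\frac{r^2}{4e^2\nu^2},\frac r{2\mu}\Big\}\Big)\qquad\text{for }r\ge2e^2\nu^2 .$$

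Since $\mu\le c/L$, this proves (9).

By Lemma A.1 with $d=1$, a fixed vector $u$ satisfies $\|u_J\|^2\le e^2\frac kN\|u\|^2+3L\|u\|_\infty^2$ outside an event of probability $e^{-3L}$. To obtain (10), apply this to the columns of $H$ and the rows of $A$ with $J=\mathcal S$, and to the columns of $A$ with $J=\mathcal O$.

For (11), condition on $\mathcal S$ and apply Lemma A.1 to $Z_i=(A_{\mathcal S}^i)^\top A_{\mathcal S}^i$. These matrices have norm at most $C\nu^2$, and their sum has norm at most $5/4$. □

## C. Concentration of the restricted Lasso

For a positive definite $N\times N$ matrix $K$, define

$$\Pi(y)=\arg\min_{\|x\|_\infty\le\lambda}\ \tfrac12x^\top Kx-y^\top x .$$

This map is odd, and by strong convexity it is $\|K^{-1}\|$-Lipschitz. Let $d_k$ be the $k$-th column of $K-\operatorname{diag}K$.

The first lemma says that an arbitrarily large change in $y_k$ has the same effect on the other coordinates as a short step along $d_k$. Freezing one coordinate is familiar from leave-one-out analyses such as [12].

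**Lemma C.1.** *For all $y\in\mathbb R^N$, $t\in\mathbb R$ and $k\in[N]$, there is $u\in[-2\lambda,2\lambda]$ such that $\Pi(y+t\mathbf e_k)$ and $\Pi(y+ud_k)$ agree outside coordinate $k$.*

*Proof.* Fix $x_k$ at its optimal value and minimize over the other coordinates. This shows that, for every $z$, the vector $\Pi(z)_{-k}$ is determined by $(z-\Pi_k(z)d_k)_{-k}$, where the subscript $-k$ deletes coordinate $k$. It is therefore enough to solve

$$u-\Pi_k(y+ud_k)=-\Pi_k(y+t\mathbf e_k).$$

The right side lies in $[-\lambda,\lambda]$. The left side is continuous in $u$, is at most $-\lambda$ at $u=-2\lambda$, and is at least $\lambda$ at $u=2\lambda$. So a solution exists. □

The second lemma shows that, under Gaussian noise, short steps in many directions are all controlled by the gradient at a single random point.

**Lemma C.2.** *Let $F:\mathbb R^N\to\mathbb R$ be $\ell$-Lipschitz, and let $Z$ be Gaussian with any mean and covariance $\Sigma\succ0$. Suppose that the columns $v_l$ of a matrix $B$ satisfy $v_l^\top\Sigma^{-1}v_l\le2$. Then*

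$$\sum_l\Big(\mathbb E\sup_{|u|\le1}|F(Z+uv_l)-F(Z)|\Big)^2\le4e^2\|B\|^2\ell^2 .$$

*Proof.* The function $F$ is differentiable almost everywhere. By Fubini's theorem, the $l$-th supremum is almost surely at most $\int_{-1}^1|\langle\nabla F(Z+uv_l),v_l\rangle|\,du$.

The density of the law of $Z+uv_l$ with respect to the law of $Z$ has second moment $\exp(u^2v_l^\top\Sigma^{-1}v_l)\le e^2$. By the Cauchy–Schwarz inequality, the expectation of the integral is at most $2e\,(\mathbb E\langle\nabla F(Z),v_l\rangle^2)^{1/2}$. Square, sum over $l$, and use $\|B^\top\nabla F\|\le\|B\|\ell$. □

**Proposition C.3.** *Let $V\in\mathbb R^{n\times N}$ and $G=V^\top V$ satisfy $\|G-I\|\le1/2$. Suppose that the columns of $G-I$, and the rows $V^i$ for $i$ in a set $\mathcal T\subseteq[n]$, have length at most $\omega$. Let*

$$\gamma=\sum_{k\le N}\chi_ka_k\mathbf e_k,\qquad \zeta=\varsigma g+\sum_{i\in\mathcal T}\chi_i'a_i'\mathbf e_i,$$

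*where the uniform signs $\chi_k,\chi_i'$ and the standard normal vector $g$ are independent. The numbers $a_k$ are arbitrary, $|a_i'|\le\lambda$, and $0<4\lambda\omega\le\varsigma\le\lambda$. Define*

$$\Gamma=\arg\min_h\ \tfrac12\|\zeta-Vh\|^2+\lambda\|\gamma+h\|_1 .$$

*Then, for all $w\in\mathbb R^N$ and $t>0$,*

$$\mathbb P\big(|\langle w,\Gamma\rangle|>C\lambda\|w\|\sqrt t\big)\le6e^{-t}.$$

*Proof.* **Step 1: the dual problem.** Let $K=G^{-1}$, whose spectrum lies in $[2/3,2]$. Put $x=V^\top\zeta-G\Gamma$ and $y=\gamma+KV^\top\zeta$. Optimality of $\Gamma$ means that $x\in[-\lambda,\lambda]^N$ and that $\gamma+\Gamma=y-Kx$ lies in the normal cone of this cube at $x$. Thus $x=\Pi(y)$, and

$$\langle w,\Gamma\rangle=\langle VKw,\zeta\rangle-F(y),\qquad F(y):=\langle Kw,\Pi(y)\rangle .$$

Since $\|VK\|\le\sqrt2$, the linear term is sub-Gaussian with parameter $2\lambda\|w\|$. The function $F$ is odd and $3\|w\|$-Lipschitz.

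**Step 2: the Gaussian part.** Given the signs, $y$ is Gaussian with covariance $\Sigma=\varsigma^2K$. Let $\Psi(\chi,\chi')=\mathbb E_gF(y)$. By Gaussian concentration [2, Theorem 5.6],

$$\mathbb P\big(|F(y)-\Psi|>6\varsigma\|w\|\sqrt t\big)\le2e^{-t}.$$

**Step 3: the signs.** Since $F$ is odd and $g$ is symmetric, $\Psi$ is odd, and so $\mathbb E\Psi=0$. Set

$$v_k=2\lambda d_k,\qquad v_i'=2a_i'K(V^i)^\top .$$

We have $\|d_k\|\le\|K(I-G)\mathbf e_k\|\le2\omega$. Hence all the vectors $v_k,v_i'$ have length at most $4\lambda\omega\le\varsigma$, and each satisfies $v^\top\Sigma^{-1}v\le3/2$. The matrix $B$ with these columns obeys

$$\|B\|\le2\lambda\|K-\operatorname{diag}K\|+2\lambda\|KV^\top\|\le7\lambda .$$

Fix any configuration of signs. Flipping $\chi_k$ adds a multiple of $\mathbf e_k$ to $y$. By Lemma C.1, it changes $\Psi$ by at most

$$2\lambda|(Kw)_k|+\mathbb E_g\sup_{|u|\le1}|F(y+uv_k)-F(y)|,$$

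however large $a_k$ is. Flipping $\chi_i'$ adds $\pm v_i'$ to $y$, so it changes $\Psi$ by at most $\mathbb E_g\sup_{|u|\le1}|F(y+uv_i')-F(y)|$.

By Lemma C.2, the squares of all these changes sum to at most $q:=C\lambda^2\|w\|^2$, at every configuration of signs. The concentration inequality on the discrete cube [2, Theorem 5.3] then gives $\mathbb P(|\Psi|>\sqrt{qt})\le2e^{-t}$. Adding the three bounds completes the proof. □

Smoothing is also used in [5] to control a dual certificate in fixed directions, for noiseless basis pursuit.

## D. Proofs

### D.1. Proof of Theorem 2.1

Comparing variances gives $\sigma_0\le\sigma$, so (5) implies (4). Let $M=[A\mid I_n]$, $\mathcal I=\mathcal S\cup(p+\mathcal O)$ and $V=M_{\mathcal I}$. For $k\in[p+n]$, let $w^k$ be the vector $V^\top M_k$, with its entry indexed by $k$ replaced by zero when $k\in\mathcal I$.

Condition on supports satisfying Lemma B.1. By (9) and (11), $\|V^\top V-I\|\le1/2$. By (10), all the $w^k$, and all rows $V^i$ with $i\notin\mathcal O$, have length at most $\omega=C(\nu+\sqrt\varepsilon)$.

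Move the non-Gaussian noise of the contaminated rows into the outliers:

$$\gamma=\Big(\beta_*,\ \theta_*+\frac{\xi'1_{\mathcal O}}{\sqrt n}\Big)_{\mathcal I},\qquad \zeta=\frac{\sigma_0g+\xi'1_{\mathcal O^c}}{\sqrt n}.$$

Then $Y/\sqrt n=V\gamma+\zeta$. The vector $(\gamma,\xi'_{\mathcal O^c})$ is sign-invariant and independent of $g$.

Each of $\sqrt n\,\zeta$, $\xi$ and $\xi'$ has independent $\sigma$-sub-Gaussian coordinates. The lower bound in (5) and a union bound therefore give, with high probability,

$$\|M^\top\zeta\|_\infty\vee\frac{\|\xi\|_\infty}{\sqrt n}\vee\frac{\|\xi'\|_\infty}{\sqrt n}\le\frac\lambda2. \tag{12}$$

Now condition on the magnitudes of the coordinates of $(\gamma,\xi'_{\mathcal O^c})$. Whenever $\|\xi'_{\mathcal O^c}\|_\infty\le\sqrt n\,\lambda$, Proposition C.3 applies with $\mathcal T=\mathcal O^c$ and $\varsigma=\sigma_0/\sqrt n$, because (5) gives $4\lambda\omega\le\varsigma\le\lambda$. Taking $t=3L$, we obtain with high probability

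$$\max_{k\le p+n}|\langle w^k,\Gamma\rangle|\le C\lambda\omega\sqrt L\le\lambda/4. \tag{13}$$

Work on the intersection of (12) and (13). Put $u_k=M_k^\top\zeta-\langle w^k,\Gamma\rangle$, so that $|u_k|\le3\lambda/4$. Let $\hat\gamma$ equal $\gamma+\Gamma$ on $\mathcal I$ and zero elsewhere. Its residual is $r=\zeta-V\Gamma$.

The optimality conditions for (1) hold on $\mathcal I$ by the definition of $\Gamma$. Off $\mathcal I$ they hold strictly, since there $M_k^\top r=u_k$. So $\hat\gamma$ solves (1). All solutions have the same residual, and hence vanish off $\mathcal I$. Since $V$ is injective, the solution is unique.

For $k\in\mathcal I$ we have $\Gamma_k=u_k-x_k$, where $x_k=M_k^\top r\in\lambda\,\partial|\cdot|(\hat\gamma_k)$. For $k=p+i$ with $i\in\mathcal O$, this gives

$$|\hat\theta_i-\theta_{*i}|=|\xi_i/\sqrt n-\langle w^k,\Gamma\rangle-x_k|\le7\lambda/4 .$$

For $j\in\mathcal S$, it says that $\hat\beta_j$ is obtained by soft thresholding $\beta_{*j}+u_j$ at level $\lambda$. As $|u_j|\le3\lambda/4$, the value $\hat\beta_j$ lies between $0$ and $\beta_{*j}$. Also, $|x_j|=\lambda$ unless $\hat\beta_j=0$. Therefore

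$$|\beta_{*j}|\wedge\frac\lambda4\le|\hat\beta_j-\beta_{*j}|\le|\beta_{*j}|\wedge\frac{7\lambda}4 .$$

By (9), $\mathcal R(\hat\beta)$ lies between $\frac34\|\hat\beta-\beta_*\|^2$ and $\frac54\|\hat\beta-\beta_*\|^2$. This proves (6). □

### D.2. Proof of Corollary 2.2

Let $\pi$ be a uniform permutation of $[n]$, and let $\tilde A$ have rows $A^{\pi(k)}-A^{\pi(m+k)}$, $k\le m$. Then $\|\tilde A\|\le\sqrt2\|A\|$, and the entries of $\tilde A$ are bounded by $2\kappa$. Allowing for an unpaired row,

$$|(\tilde A^\top\tilde A-A^\top A)_{jl}|\le|Z_{jl}|+|Z_{lj}|+\kappa^2,\qquad Z_{jl}=\sum_{k\le m}A_{\pi(k),j}A_{\pi(m+k),l}.$$

The entries of a randomly permuted vector are negatively associated [13]. The moment generating function of a sum of them with weights of one sign is thus at most that of the corresponding independent sum, and Bernstein's inequality applies.

Condition on $\pi(1),\dots,\pi(m)$ and on the set $J=\{\pi(m+1),\dots,\pi(2m)\}$, and split $Z_{jl}$ according to the sign of $A_{\pi(k),j}$. The summands are bounded by $\kappa^2$, and their variances add up to at most $1/m$. With high probability, every $Z_{jl}$ is therefore within $C(\sqrt{L/n}+\kappa^2L)$ of its conditional mean.

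That mean has magnitude at most $m^{-1/2}|\sum_{i\in J}A_{il}|$. The columns are centered and $\kappa L\le1$, so another application of Bernstein's inequality bounds it by $C\sqrt{L/n}$.

Consequently, with high probability, the columns of $\tilde A$ have squared lengths in $[1/2,2]$, and the normalized design has parameter $\tilde\nu\le C(\nu+L/\sqrt n)$. Fix such a $\pi$. The reduced model has the following properties.

- Given its size, which is at most $o$, the set of pairs meeting $\mathcal O$ is uniform and independent of $\mathcal S$.
- Given this set and $\mathcal S$, the rescaled signal and the differenced outliers are jointly sign-invariant.
- The new noise is $\sqrt3\sigma$-sub-Gaussian. It is the sum of a $N(0,\sigma^2I_m)$ vector and an independent vector with independent symmetric coordinates.

Theorem 2.1 thus applies with $(m,\sqrt3\sigma,\sigma)$ in place of $(n,\sigma,\sigma_0)$. Its proof gives $\operatorname{supp}\tilde\beta\subseteq\mathcal S$ and $|\tilde\beta_j-\beta_{*j}|\le|\beta_{*j}|\wedge C\sigma\sqrt{L/n}$. Inequality (9) for the original design finishes the proof. □

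### D.3. Proof of Theorem 2.3

We combine contraction with localization by convexity, as in [22]. Write $\rho=\rho_\tau$ and $\psi=\psi_\tau$. Put $b_0=2\sigma n^{-1/2}(np)^{-4}$, and let $b=b_0$ in case (a) and $b=b_0+\varepsilon\tau$ in case (b). Since $\alpha\ge1/n$, we have $b_0\le\alpha\tau/16$, and hence $8b/\alpha\le\tau$ in both cases. Define

$$T=\frac{64s\lambda^2+4nb^2}\alpha\le\frac{C\bar s\lambda^2}\alpha,\qquad R=\frac{2T}\lambda .$$

For $h\in\mathbb R^p$, let $v=Ah$ and $\mathcal L(h)=\sum_i\ell_i(v_i)$, where $\ell_i(t)=\rho(\eta_i-t)-\rho(\eta_i)$.

**Step 1: the expected loss.** Condition on the supports, and in case (a) also on $(|\eta_i|)_{i\in\mathcal O}$.

Let $i\notin\mathcal O$. Then $|\mathbb E\psi(\eta_i)|\le b_0$. Indeed, this expectation vanishes for symmetric noise, and otherwise its magnitude is at most $(\mathbb E\eta_i^2)^{1/2}\,\mathbb P(|\eta_i|>\tau)^{1/2}\le b_0$. Since $\rho$ is convex and $\rho''=1$ on $(-\tau,\tau)$,

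$$\ell_i(t)+\psi(\eta_i)t\ge\rho_{\tau/2}(t)\,1\{|\eta_i|\le\tau/2\}\ge\tfrac12\rho(t)\,1\{|\eta_i|\le\tau/2\}.$$

The event in the indicator has probability at least $3/4$ by Chebyshev's inequality. Hence $\mathbb E\ell_i(t)\ge\frac38\rho(t)-b_0|t|$.

For $i\in\mathcal O$, convexity and symmetry give $\mathbb E\ell_i(t)\ge0$ in case (a). In case (b) we use the deterministic bound $\ell_i(t)\ge-\tau|t|$.

**Step 2: fluctuations.** The function $\ell_i-\rho$ has derivative $\psi(t-\eta_i)-\psi(t)$, which is bounded by $q_i=|\eta_i|\wedge2\tau$. So $\ell_i(t)-\rho(t)=\phi_i(q_it)$, where $\phi_i$ is $1$-Lipschitz and $\phi_i(0)=0$.

Apply Lemma A.2 with $u_i=q_i(A^i)^\top$, to all rows in case (a) and to the rows outside $\mathcal O$ in case (b). The factor $\mathbb E\cosh(xq_iA_{il})$ is at most $\exp(x^2\sigma^2A_{il}^2/(2n))$ for $i\notin\mathcal O$, and at most $\exp(2x^2\tau^2A_{il}^2)$ for $i\in\mathcal O$. By (10) and Markov's inequality, with high probability the sum of $\ell_i(v_i)$ over these rows is within

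$$\delta:=CR\sqrt L\,\big(\sigma/\sqrt n+\tau\sqrt\varepsilon+\tau\nu\big)$$

of its conditional mean, uniformly over $\|h\|_1\le R$.

Next, apply Lemma A.3 with $U=A$ and $J=\mathcal O$, once with $\phi=\rho/\tau$ and once with $\phi=|\cdot|$. On the same ball, with high probability,

$$\sum_{i\notin\mathcal O}\rho(v_i)\ge\alpha\mathcal H(v)-\delta,\qquad \tau\|v_{\mathcal O}\|_1\le\varepsilon\tau\|v\|_1+\delta .$$

Condition (7) makes $3\delta\le\lambda R/4$. In both cases, therefore,

$$\mathcal L(h)\ge\tfrac{3\alpha}8\mathcal H(v)-b\|v\|_1-\lambda R/4 .$$

The inequality $x|t|\le\rho(t)+x^2/2$ holds for $0\le x\le\tau$. Using it with $x=8b/\alpha$ yields

$$\mathcal L(h)\ge\frac\alpha4\mathcal H(v)-\frac{4nb^2}\alpha-\frac{\lambda R}4\qquad\text{whenever }\|h\|_1\le R. \tag{14}$$

**Step 3: the mass on the support.** We need a null space type inequality on the random set $\mathcal S$, adapted to Huber's loss; see [6] for a noiseless inequality of this kind. Write $v=v'+v''$ with $v_i'=\psi(v_i)$. Then $\mathcal H(v)=\frac12\|v'\|^2+\tau\|v''\|_1$, and

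$$h-A^\top v'=Uz,\qquad U=[\,I-A^\top A\mid A^\top\,],\qquad z=(h,v'').$$

The columns of $U$ have length at most $\|A\|$, and its entries are bounded by $\mu\vee\kappa$. Apply Lemma A.3 with $J=\mathcal S$ and $\phi=|\cdot|$. By homogeneity, with high probability and for all $z$,

$$\|(Uz)_{\mathcal S}\|_1\le\frac sp\|Uz\|_1+C\nu\sqrt L\,\|z\|_1 .$$

Since $\|A\|\ge1$, we have $\frac sp\|h-A^\top v'\|_1\le\nu^2\|h\|_1+\nu\sqrt s\,\|v'\|$. By (9), $\|A_{\mathcal S}^\top v'\|_1\le\sqrt{5s/4}\,\|v'\|$. Hence

$$\|h_{\mathcal S}\|_1\le2\sqrt s\,\|v'\|+C\nu\sqrt L\,(\|h\|_1+\|v''\|_1).$$

Using (7) and $4\lambda\sqrt s\,\|v'\|\le\frac\alpha{16}\|v'\|^2+64s\lambda^2/\alpha$, we conclude that

$$2\lambda\|h_{\mathcal S}\|_1\le\frac\alpha8\mathcal H(v)+\frac\lambda8\|h\|_1+\frac{64s\lambda^2}\alpha. \tag{15}$$

**Step 4: conclusion.** Moving from $\beta_*$ to $\beta_*+h$ changes the objective (2) by at least $\mathcal L(h)+\lambda\|h\|_1-2\lambda\|h_{\mathcal S}\|_1$. For $\|h\|_1\le R$, inequalities (14) and (15) bound this below by

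$$\frac\alpha8\mathcal H(Ah)+\frac78\lambda\|h\|_1-\frac32T .$$

This is positive when $\|h\|_1=R$. By convexity, $\Delta=\hat\beta-\beta_*$ satisfies $\|\Delta\|_1<R$. Taking $h=\Delta$ then gives $\mathcal H(A\Delta)\le12T/\alpha$.

Finally, $\|A\Delta\|_\infty\le\kappa R$ and $t^2\le2\rho(t)(1+|t|/\tau)$. These two facts give the bound on $\mathcal R(\hat\beta)$. □

### D.4. Proof of Theorem 2.4

Skewed noise gives each coefficient of a suitable magnitude a small bias, whose direction does not depend on the random sign. We build one extra column that collects these biases.

**The design.** For large $N$, let $m=6\lceil\log^3N\rceil$ and $n=p=2m(N+1)$, so that $m\asymp L^3$. The matrix $A$ is block diagonal, with two blocks of $n/2$ rows each.

Split the rows of the first block into groups $0,1,\dots,N$ of size $m$. Let $u\in\mathbb R^m$ be the centered unit vector obtained by repeating $(2,-1,-1)/\sqrt{2m}$, and let $u^{(j)}$ be its copy on group $j$. The columns of the first block are $A_j=u^{(j)}$ for $1\le j\le N$, and

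$$A_0=\sqrt{1-\delta^2}\,u^{(0)}+\delta\bar u,\qquad \bar u=\frac1{\sqrt N}\sum_{j=1}^Nu^{(j)},\qquad \delta=\frac{L^{12}}{\sqrt N}.$$

The second block only serves to make $p=n$. It has $p-N-1$ centered columns with entries $\pm\sqrt{2/n}$, norm $O(1)$, and coherence $O(\sqrt{L/n})$. A normalized random sign matrix stacked on its negative has these properties with probability tending to one.

Thus $\|A\|=O(1)$, $\kappa=\sqrt{2/m}$ and $\nu=O(1/L)$. Problem (1) separates over the two blocks, so we consider only the first.

**The noise and the magnitudes.** Let $\xi_i$ equal $\sqrt2$ with probability $1/3$, and $-1/\sqrt2$ otherwise. The variables $W_j=\langle u^{(j)},\xi\rangle$ are independent copies of a sub-Gaussian variable $W$ with

$$\mathbb EW=0,\qquad \mathbb EW^2=1,\qquad \mathbb EW^3=\frac1{2\sqrt m},\qquad |W|\le\sqrt{2m}.$$

Put $\ell=\Lambda\sqrt L$ and $f(x)=\frac12\mathbb E[\psi_\ell(x+W)+\psi_\ell(-x+W)]$. For large $N$, this even continuous function vanishes outside $[-2\sqrt m,2\sqrt m]$. For each fixed $w$,

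$$\int x^2\big(\psi_\ell(x+w)-\psi_\ell(x)\big)\,dx=\int_{-\ell}^{\ell}\int_{t-w}^tx^2\,dx\,dt=\tfrac23(\ell^3w+\ell w^3).$$

Since $\psi_\ell$ is odd, it follows that $\int x^2f(x)\,dx=\ell/(3\sqrt m)$. Hence $\max f\ge\ell/(16m^2)\ge m^{-2}$ for large $N$.

On the other hand, $|f(0)|\le\mathbb P(|W|>\ell)^{1/2}\le2n^{-c\Lambda^2}$. So there is $a>0$ with $f(a)\ge m^{-2}$. Give all coordinates of $\sqrt n\,\beta_*$ on $\mathcal S$ the magnitude $a$ and independent uniform signs.

With probability tending to one, $0\notin\mathcal S$ and $|\mathcal S\cap[N]|\ge N/(2L^2)$. Given $\mathcal S$, the variables $x_j=\psi_\ell(\sqrt n\,\beta_{*j}+W_j)$, $1\le j\le N$, are independent and bounded by $\ell$. Their means are $f(a)$ on $\mathcal S$ and $f(0)$ off $\mathcal S$. By Chebyshev's inequality, with probability tending to one,

$$\sum_{j=1}^Nx_j\ge NL^{-9}. \tag{16}$$

**The estimator.** Work on these events. Let $r=Y-X\hat\beta-\sqrt n\,\hat\theta$ and $t=\sqrt n\,\hat\beta_0$. The optimality conditions give $\|r\|_\infty\le\ell$ and $|A_0^\top r|\le\ell$. Therefore

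$$\langle\bar u,r\rangle\le\frac{\ell(1+\sqrt m)}\delta=O\big(\sqrt N\,L^{-10}\big). \tag{17}$$

Freeze $t$ and restrict all vectors to groups $1,\dots,N$. The remaining variables solve a Lasso problem. By duality, $r$ is the Euclidean projection of $Y-t\delta\bar u$ onto

$$\mathcal K=\{z:\ \|z\|_\infty\le\ell,\ |\langle u^{(j)},z\rangle|\le\ell\ \text{ for }1\le j\le N\}.$$

The projection of $Y$ onto the set defined by the last $N$ constraints alone is

$$r^0=\xi+\sum_{j=1}^N(x_j-W_j)u^{(j)}.$$

For large $N$ we have $\|r^0\|_\infty\le\sqrt2+2+\ell\sqrt{2/m}\le\ell$, so $r^0$ is also the projection of $Y$ onto $\mathcal K$. Projections are $1$-Lipschitz, so (16) and (17) give

$$\delta|t|\ge\|r^0-r\|\ge\langle\bar u,r^0-r\rangle\ge\tfrac12\sqrt N\,L^{-9}.$$

Thus $|t|\ge\frac12NL^{-21}$. Only the column $A_0$ meets group $0$, and $\beta_{*0}=0$. Since $N\asymp n/L^3$, for large $N$ we obtain

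$$\mathcal R(\hat\beta)\ge\frac{(1-\delta^2)\,t^2}n\ge\frac{N^2}{8nL^{42}}\ge\frac n{L^{49}}. \qquad\square$$
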